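# Multitask Pooling via Priors of Bounded Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

A pooling method is developed for large-margin classification when an unknown group of tasks is related and the remaining tasks are arbitrary. Inputs lie in the unit ball, and every task may have its own input distribution. Suppose a fraction $\alpha$ of $M\ge k/\gamma^2$ tasks is separable with margin $\gamma$ by classifiers in a common $k$-dimensional subspace. With $T$ examples per task, the method attains expected average error $O(\sqrt{k/\alpha}\,\log T/(\gamma T))$ on that group, whereas independent learning needs order $1/\gamma^2$ examples per task in the worst case. The method solves $O(\log T)$ support vector machines per task and runs in polynomial time. Every task also retains its single-task guarantee up to a logarithm. A maximum entropy variant gives a corresponding mistake bound for adversarial tasks that arrive one after another. The dependence on the margin is shown to be optimal among convex relaxations, as measured by the number of points per task that they shatter. For linear discriminants, with $2k\le1/\gamma^2$ and $M\ge k/\gamma^2$, the optimum is $\Theta(\sqrt k/\gamma)$. For a single shared classifier, no odd nonlinear discriminant of polynomial dimension improves on $1/\gamma$ by more than logarithmic factors.

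**Keywords:** multitask learning, adaptive pooling, support vector machines, maximum entropy, outlier tasks, mistake bounds, convex relaxations

## 1. Introduction

Many collections of prediction problems are only partly related. Consider a large number of workshops, each of which has labeled a few of its products as sound or defective. Some apply the same standard, some apply variations of a few standards, and others follow rules of their own. They also make different products, so comparing their inputs does not reveal which of them agree. No workshop has enough labels to learn alone, and merging all the data lets the unrelated workshops spoil the result.

Jebara (2011) approached such problems through maximum entropy discrimination (MED). That article gave convex programs for shared feature selection, shared kernel selection and adaptive pooling, and it left their generalization theory open. The underlying question concerns convex multitask methods in general. How many examples per task can they save when nothing is assumed about the input distributions?

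Two benchmarks frame the question. A task with margin $\gamma$ needs order $1/\gamma^2$ examples by itself in the worst case. It needs order $k$ examples if a $k$-dimensional subspace containing its classifier is known. This article shows that, given enough tasks, convex methods reach the geometric mean

$$\sqrt{k\cdot\gamma^{-2}}=\sqrt k/\gamma .$$

An efficient algorithm attains this quantity up to a logarithm, even when only a constant fraction of the tasks shares the subspace. Conversely, when $2k\le1/\gamma^2$ and the dimension is large enough, every convex relaxation of the linear shared subspace model shatters this many points per task, up to a constant. The converse is a statement about relaxations and is not a proof of computational hardness.

The article is organized as follows. Section 2 reviews previous work and Section 3 sets up the problem. Section 4 derives a shared Gaussian prior that learns from the tasks it fails to fit. Section 5 turns this prior into a support vector machine (SVM) algorithm, and Section 6 turns it into an online MED algorithm. Section 7 describes the limits of convex relaxations and Section 8 concludes. The Appendix states and proves the theorems, and relates pooling to learning with adversarial noise.

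## 2. Previous Work

This article draws on multitask generalization theory, robust pooling and the geometry of large margins.

Baxter (2000) showed that the cost of learning a representation can be divided among tasks. Pentina and Ben-David (2015) and Maurer et al. (2016) proved such results for kernels and feature maps. Aliakbarpour et al. (2024) showed that $k+2$ examples per task suffice to learn a shared linear representation for realizable halfspaces. These results optimize over the representation and do not provide polynomial-time algorithms for a hidden subspace. Bairaktari et al. (2023) gave an efficient algorithm for shared coordinates, with a number of examples per task polynomial in $k/\gamma$.

The standard convex relaxation of a shared subspace is the trace norm (Argyriou et al., 2008). The bound of Maurer and Pontil (2013) for this method asks for order $k\|\Sigma\|/\gamma^2$ examples per task, where $\Sigma$ is the average input covariance. This is a gain for well-spread inputs, but $\|\Sigma\|$ can be of order one. Yousefi et al. (2018) obtained faster rates under spectral decay. For isotropic inputs in $n$ dimensions, the trace norm bound meets the dimension bound at $n\approx\sqrt k/\gamma$, which anticipates the quantity found here.

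Pooling methods typically write each classifier as a communal vector plus an individual correction (Evgeniou and Pontil, 2004; Jebara, 2011). Tolerance of outlier tasks has been established under curvature conditions (Duan and Wang, 2023), for regression with isotropic inputs (Kong et al., 2020), and for batches from a common distribution (Jain and Orlitsky, 2020). Qiao (2018) treated general classes with an inefficient algorithm. To our knowledge, no earlier polynomial-time guarantee improves polynomially on $1/\gamma^2$ examples per task when the input distributions and a constant fraction of the tasks are arbitrary.

Several ideas below have precedents. Extending a representation when a task fails is standard in lifelong learning (Balcan et al., 2015). Stretching space along a short convex combination of examples is a rescaling step for linear feasibility (Dunagan and Vempala, 2008; Dadush et al., 2020). Batson et al. (2012) controlled sums of rank-one matrices with barriers. Sabato et al. (2010) measured complexity by a mixture of dimension and norm, and Langford and Shawe-Taylor (2002) derived margin bounds from Gaussian posteriors. The closest lower bounds are those of Daniely et al. (2014) for single-task convex surrogates in arbitrary feature spaces.

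## 3. Multitask Learning with Unknown Groups

There are $M$ tasks, and $M$ is known. Task $m$ has $T_m$ independent examples $(x_{m,t},y_{m,t})$ from a distribution $\mathcal P_m$, and the samples of different tasks are independent. Labels are $\pm1$, and inputs lie in the unit ball of a separable Hilbert space. A bias can be included as a constant feature. Define

$$\mathrm{err}_m(\theta)=\Pr_{\mathcal P_m}[y\langle\theta,x\rangle\le0],\qquad L_m(\theta)=\mathrm E_{\mathcal P_m}\max(0,1-y\langle\theta,x\rangle).$$

Separability with margin $\gamma\le1$ means that $L_m(\theta)=0$ for some $\|\theta\|\le1/\gamma$. Put $T=\max_mT_m$ and $\ell=1+\lceil\log_2T\rceil$. The letters $C$ and $c$ denote positive absolute constants.

Let $G$ be a set of tasks. Classifiers $(\theta_m)_{m\in G}$ have a *shared part of size* $B$ if

$$\theta_m=u_m+v_m,\qquad u_mu_m^\top\preceq\Omega\ \ \text{for all } m\in G,\qquad \operatorname{tr}\Omega\le B \tag{1}$$

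for some positive semidefinite $\Omega$. The vectors $v_m$ are individual corrections. When $\|u_m\|\le1/\gamma$, this covers the following scenarios.

- **Adaptive Pooling:** All $u_m$ equal a communal classifier $u$. Take $\Omega=uu^\top$ and $B=1/\gamma^2$.
- **Shared Subspace:** All $u_m$ lie in a $k$-dimensional subspace. Take $\Omega$ to be its projection times $1/\gamma^2$, so that $B=k/\gamma^2$.
- **Feature Selection and Clustering:** The $u_m$ use the same $k$ coordinates, or take only $k$ values. Both are special cases of a shared subspace.

The learner is told nothing about $G$, $B$ or $\gamma$. The price that the group pays for sharing will be

$$S=\sqrt{BM|G|}+B\ln(1+B/M). \tag{2}$$

If $M\ge B$, the second term is at most the first.

## 4. A Shared Prior of Bounded Entropy

Fix a *level* $r>0$, which is the budget that one task may spend. The level keeps a Gaussian prior $\mathcal N(0,P_r^{-1})$, starting from $P_r=I$. Call a vector $g$ a *certificate* if $\langle g,P_r^{-1}g\rangle\le1/r$. Each task may submit at most one certificate to the level, which triggers the update

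$$P_r\leftarrow P_r-\eta_r\,gg^\top,\qquad \eta_r=\frac{r^2}{2(M+r)}. \tag{3}$$

Put $a=\eta_r\langle g,P_r^{-1}g\rangle$, so that $a\le r/(2(M+r))\le1/2$. The updated operator dominates $(1-a)P_r$, and its determinant is $(1-a)\det P_r$. Since $-\ln(1-a)\le2a$ and there are at most $M$ updates, at all times

$$0\prec P_r\preceq I,\qquad \ln\det P_r^{-1}\le r,\qquad \sum_{g}gg^\top\preceq\frac{2(M+r)}{r^2}\,I. \tag{4}$$

The sum runs over the submitted certificates, and the last inequality restates $P_r\succeq0$. Determinants are well defined because $I-P_r$ has finite rank.

The second inequality says that the entropy of the prior grows by at most $r/2$, whatever the tasks do. Consequently,

$$\mathrm{KL}\big(\mathcal N(\theta,I)\,\|\,\mathcal N(0,P_r^{-1})\big)=\tfrac12\big(\langle\theta,P_r\theta\rangle+\operatorname{tr}(P_r-I)+\ln\det P_r^{-1}\big)\le\tfrac12\big(\langle\theta,P_r\theta\rangle+r\big). \tag{5}$$

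### 4.1 Testing a Task

Let $\mathcal Z$ be a polytope of convex combinations of a task's signed examples $yx$. The *test* at level $r$ minimizes $\langle g,P_r^{-1}g\rangle$ over $g\in\mathcal Z$, accurately enough that

$$\langle g-g',P_r^{-1}g\rangle\le 1/(4r)\qquad\text{for all } g'\in\mathcal Z.$$

If $q=\langle g,P_r^{-1}g\rangle\le1/r$, the task *fails* and submits $g$. Otherwise it *passes* with the classifier $\hat\theta=4P_r^{-1}g/(3q)$, which satisfies

$$\langle\hat\theta,g'\rangle\ge1\ \ \text{for all } g'\in\mathcal Z,\qquad \langle\hat\theta,P_r\hat\theta\rangle=\frac{16}{9q}\le2r. \tag{6}$$

### 4.2 Related Tasks Rarely Fail

Keep a separate prior for each level $r=1,2,4,\dots$. Task $m$ climbs through the levels and stops at some level $r_m$, having submitted a certificate $g_{m,r}$ at each level $r<r_m$.

Assume Equation 1. Assume also that there are numbers $a_m\ge0$ such that $\langle\theta_m,g_{m,r}\rangle\ge3/4$ whenever $m\in G$ and $a_m\le r<r_m$. We claim that

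$$\sum_{m\in G}r_m\le\sum_{m\in G}\big(1+2a_m+32\|v_m\|^2\big)+CS. \tag{7}$$

To prove this, note that $r_m$ is one plus the sum of the levels at which task $m$ fails. Levels below $\max(a_m,16\|v_m\|^2)$ contribute at most $2a_m+32\|v_m\|^2$.

Let $n_r$ count the remaining failures of tasks in $G$ at level $r$. Each such certificate has $\|g\|^2\le1/r$ and hence $|\langle v_m,g\rangle|\le1/4$. Therefore $\langle g,\Omega g\rangle\ge\langle u_m,g\rangle^2\ge1/4$. Summing and applying Equation 4 gives

$$n_r\le 8B(M+r)/r^2 .$$

For $r\le M$ this yields $rn_r\le\min(r|G|,16BM/r)$. Two geometric series bound the sum over these levels by $16\sqrt{BM|G|}$. For $r>M$ it yields $rn_r\le16B$, which forces $n_r=0$ once $r>16B$. At most $\log_2(1+32B/M)\le 32\log_2(1+B/M)$ levels lie in $(M,16B]$. This proves Equation 7. No property of the tasks outside $G$ was used.

## 5. Pooled Support Vector Machines

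For task $m$ and a level $r$ with $r\ell\le T_m$, take the reduced convex hull

$$\mathcal Z_{m,r}=\Big\{\sum_t\lambda_ty_{m,t}x_{m,t}\ :\ 0\le\lambda_t\le\frac1{r\ell},\ \sum_t\lambda_t=1\Big\}.$$

The test is then the dual of a $\nu$-SVM without bias (Schölkopf et al., 2000), with kernel $\langle x,P_r^{-1}x'\rangle$.

**Algorithm 1** Pooled SVM Learning

| | |
|---|---|
| 0 | Input the $M$ data sets. Set $P_r=I$ for all levels $r=1,2,4,\dots$ up to $T$. |
| 1 | For $m=1,\dots,M$, set $r=1$ and do: |
| 1a | If $r\ell>T_m$, output $\hat\theta_m=0$ and go to the next task. |
| 1b | Run the test of Section 4.1 on $\mathcal Z_{m,r}$. |
| 1c | If the task passes, output $\hat\theta_m=\hat\theta$ and go to the next task. |
| 1d | Otherwise update $P_r$ by Equation 3, double $r$ and go to 1a. |

Each task solves at most $\ell$ SVMs. By the Woodbury identity, only inner products between inputs are needed. Equation 4 gives $\|P_r^{-1}\|\le e^r$, so an objective value within $e^{-r}/(64r^2)$ of the minimum meets the accuracy required by the test. Thus $O(T)$ bits per weight $\lambda_t$ suffice. The priors are stored through these weights, so the required precision does not accumulate, and the algorithm runs in polynomial time.

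Theorem 1 in the Appendix bounds the error of this one algorithm on every group. In particular, let all tasks have $T$ examples and let $M\ge k/\gamma^2$. Suppose that a group $G$ of $\alpha M$ tasks is separable with margin $\gamma$ within a common $k$-dimensional subspace. Then

$$\frac1{|G|}\sum_{m\in G}\mathrm E\,\mathrm{err}_m(\hat\theta_m)\le\frac{C\ell\sqrt{k/\alpha}}{\gamma T}. \tag{8}$$

Taking $G=\{m\}$ and $B=0$ in the theorem shows that, for every task and every $\theta$,

$$\mathrm E\,\mathrm{err}_m(\hat\theta_m)\le C\Big(L_m(\theta)+\frac{\ell(1+\|\theta\|^2)}{T_m}\Big).$$

An unrelated task therefore keeps the usual single-task margin bound, up to a logarithm.

Sharing a covariance matters here. Consider any method whose score for task $m$ is $\langle\theta+v_m,x\rangle+b_m$, with $\theta$ communal and $v_m$ in the span of that task's inputs. This includes adaptive pooling with proportional kernels (Jebara, 2011). Let $n=\lfloor1/\gamma^2\rfloor$ and let inputs be uniform on $\{\pm e_1,\dots,\pm e_n\}$. Label half the tasks by the sign of the coordinate sum, and the other half by its negative.

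If a task has not seen coordinate $i$, it can classify both $e_i$ and $-e_i$ correctly only when $\theta(i)$ has that task's sign. For one half of the tasks, this condition fails on at least $n/2$ coordinates. The average error is therefore at least $1/16$ whenever $T\le n/4$. Equation 8 applies to the same problem with $k=\alpha=1$.

## 6. Mistake Bounds via Maximum Entropy

Section 4 did not use random sampling. Suppose now that tasks arrive one after another, each as an arbitrary finite sequence of labeled points in the unit ball of $\mathbb R^d$. The learner must predict each label before seeing it.

The current task starts at level $1$. It keeps the set $Z$ of signed examples $yx$ on which it has erred at its current level $r$. It solves the MED problem

$$\min_{\mu,\ \Sigma\succ0}\ \mathrm{KL}\big(\mathcal N(\mu,\Sigma)\,\|\,\mathcal N(0,P_r^{-1})\big)\quad\text{s.t.}\quad\langle\mu,z\rangle\ge\sqrt{z^\top\Sigma z}\ \ \text{for all } z\in Z \tag{9}$$

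to within $1/400$ of the optimal value, and predicts with $\mu$. This is a form of the Gaussian margin machine (Crammer et al., 2009), and it is convex in $(\mu,\Sigma^{1/2})$.

A round with $y\langle\mu,x\rangle\le0$ counts as a mistake. After a mistake, the task adds $yx$ to $Z$ and runs the test on the convex hull of $Z$. If it fails, it updates $P_r$, doubles $r$ and empties $Z$.

Theorem 2 in the Appendix bounds the mistakes of this procedure. Under the separability and size conditions of Equation 8, the tasks in $G$ make $O(\sqrt{k/\alpha}/\gamma)$ mistakes on average, with no logarithmic factor. The corresponding bound for independent perceptrons is $1/\gamma^2$.

## 7. The Limits of Convex Relaxations

A convex regularizer restricts the tuple of score functions $(f_1,\dots,f_M)$ to a convex set. So does MED, whose scores are posterior averages of a discriminant under a budget on relative entropy. To represent a multitask model, such a set must contain the model's convex hull.

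Define the *capacity* of a set $\mathcal K$ of tuples as the largest $N$ with the following property. There are points $x_{m,1},\dots,x_{m,N}$ for each task such that every array of labels is fitted, with $y_{m,i}f_m(x_{m,i})\ge1$ for all $m$ and $i$, by some member of $\mathcal K$.

### 7.1 Linear Discriminants

Consider linear classifiers of norm at most $1/\gamma$ in a common $k$-dimensional subspace. Assume $2k\le1/\gamma^2$, $M\ge k/\gamma^2$ and input dimension at least $\sqrt k/\gamma$. Theorem 4 shows that the smallest capacity of a convex set containing this model is $\Theta(\sqrt k/\gamma)$. A semidefinite relaxation attains this order.

### 7.2 Nonlinear Discriminants

One might hope to do better by changing the discriminant before taking the convex hull. Call $F(w,x)$, defined for unit vectors $w$ and inputs $x$, a *discriminant of dimension* $D$ if three conditions hold:

- $F(-w,x)=-F(w,x)$.
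- $F(w,x)\ge1$ whenever $\langle w,x\rangle\ge\gamma$.
- The functions $F(w,\cdot)$ span a space of dimension at most $D$.

No bound is placed on the size of $F$. Its *pooling model* consists of the tuples $f_m=s(m)F(w,\cdot)$ with switches $s\in\{0,1\}^M$.

Theorem 5 shows that, in input dimension at least $1/\gamma$, every convex set containing this model has capacity at least

$$\Big\lfloor\frac{c}{\gamma\,\ln^{18}(4D/\gamma)}\Big\rfloor. \tag{10}$$

This is $\gamma^{-1+o(1)}$ whenever $\ln D=\gamma^{-o(1)}$.

In both lower bounds, all tasks use the same $N$ points, and a single classifier labels these points with margin $\gamma$. Let every task be uniform on these labeled points, with $T\le N/2$. The relaxation then contains a member with zero training hinge loss and error at least $1/2$ on every task.

## 8. Discussion

A shared Gaussian prior was updated with the dual solutions of the SVMs that it failed to fit. Its entropy stays bounded, which protects every task, and its positivity limits how often related tasks can fail. For a constant fraction of sufficiently many tasks sharing $k$ directions, the cost per task falls from $1/\gamma^2$ to $\sqrt k/\gamma$, up to a logarithm. This matches the capacity of the best convex relaxation with linear discriminants.

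Three questions remain. The dependence on $\alpha$ has not been shown to be optimal. The bound for nonlinear discriminants does not include the factor $\sqrt k$. Finally, efficient algorithms outside the relaxations of Section 7 might use fewer examples. Proposition 8 shows that a polynomial improvement, from polynomially many tasks, would learn halfspaces with margin $\gamma$ under adversarial noise of rate $\gamma^{1-c}$. The best polynomial-time tolerance known to us is of order $\gamma\sqrt{\log(1/\gamma)}$ (Long and Servedio, 2011).

## Appendix A. Generalization of Pooled Support Vector Machines

**Theorem 1** *For any task distributions on the unit ball, any set $G$ of tasks and any classifiers satisfying Equation 1, Algorithm 1 achieves*

$$\sum_{m\in G}T_m\,\mathrm E\,\mathrm{err}_m(\hat\theta_m)\le C\sum_{m\in G}T_mL_m(\theta_m)+C\ell\Big(\sum_{m\in G}(1+\|v_m\|^2)+S\Big).$$

**Proof** We use the following PAC-Bayesian inequality (McAllester, 2013). Fix a prior $Q_0$ before drawing $n$ independent examples. With probability at least $1-\delta$, every posterior $Q$ satisfies

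$$n\,\mathrm{err}(Q)\le2n\,\widehat{\mathrm{err}}(Q)+2\,\mathrm{KL}(Q\|Q_0)+2\ln(1/\delta).$$

Here $\mathrm{err}(Q)$ and $\widehat{\mathrm{err}}(Q)$ are the true and training errors of a classifier drawn from $Q$. In infinite dimensions, the Gaussians below are product measures in an eigenbasis of $P_r$. Their scores converge almost surely at each input, and Equation 5 is unchanged.

Condition on the tasks before $m$. This fixes the prior that task $m$ meets at every level, since its own updates affect only levels that it has left.

Suppose the task passes at level $r$. Fewer than $r\ell$ of its examples have $y\langle\hat\theta_m,x\rangle<1$. Otherwise the average of $r\ell$ such signed examples would violate Equation 6.

Take $Q=\mathcal N(\sqrt{2\ell}\,\hat\theta_m,I)$. On each of the other examples, a draw from $Q$ errs with probability at most $e^{-\ell}\le1/T$. Hence $T_m\widehat{\mathrm{err}}(Q)\le r\ell+1$. Equations 5 and 6 bound the relative entropy by $2r\ell+r/2$. Wherever $\hat\theta_m$ errs, a draw from $Q$ errs with probability at least $1/2$, so $\mathrm{err}_m(\hat\theta_m)\le2\,\mathrm{err}(Q)$.

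Apply the inequality at each level $r$ with confidence parameter $\delta/(2r)$. These parameters sum to at most $\delta$. With probability at least $1-\delta$,

$$T_m\mathrm{err}_m(\hat\theta_m)\le12r_m\ell+4+2r_m+4\ln(2r_m/\delta)\le22\ell r_m+4\ln(1/\delta).$$

The final bound also holds when the task stops in step 1a, because then $T_m<r_m\ell$. Integrating over $\delta$ gives

$$T_m\,\mathrm E\,\mathrm{err}_m(\hat\theta_m)\le22\ell\,\mathrm E\,r_m+4.$$

Let $H_m$ be the total hinge loss of $\theta_m$ on sample $m$, so that $\mathrm EH_m=T_mL_m(\theta_m)$. Every $g\in\mathcal Z_{m,r}$ satisfies $\langle\theta_m,g\rangle\ge1-H_m/(r\ell)$. Equation 7 therefore holds with $a_m=4H_m/\ell$. Taking its expectation completes the proof. ■

## Appendix B. Bounding the Mistakes

**Theorem 2** *Let $M$ tasks be presented one after another. Let $G$ be any set of tasks with classifiers satisfying Equation 1, such that $y\langle\theta_m,x\rangle\ge1$ on every example of every task $m\in G$. On the tasks in $G$, the procedure of Section 6 makes at most*

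$$C\Big(\sum_{m\in G}(1+\|v_m\|^2)+S\Big)$$

*mistakes.*

**Proof** Suppose a task passes the test after its $j$th mistake at level $r$. Then $0\notin Z$. Relative entropy is nonnegative, so $j$ applications of Lemma 3 show that every feasible point of Equation 9 has objective at least $j/9$.

By Equation 6, the pair $(\hat\theta,I)$ is feasible. By Equation 5, its objective is at most $3r/2$. Thus $j\le13.5r$. The task makes at most $15r$ mistakes at level $r$, and at most $30r_m$ in total.

Certificates are convex combinations of signed examples, so Equation 7 applies with $a_m=0$. ■

The next lemma adapts the argument behind the method of inscribed ellipsoids (Tarasov et al., 1988) to relative entropy.

**Lemma 3** *Let $(\mu,\Sigma)$ be feasible for Equation 9, with objective $f$ within $1/400$ of the optimum. Let $z_0\ne0$ satisfy $\langle\mu,z_0\rangle\le0$. Then every $(\mu',\Sigma')$ feasible for $Z\cup\{z_0\}$ has objective $f'\ge f+1/9$.*

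**Proof** Change coordinates so that $\Sigma=I$. Up to a constant, the objective is $\frac12(\mu^\top P\mu+\operatorname{tr}P\Sigma-\ln\det\Sigma)$ for some $P\succ0$. Put $A=\Sigma'^{1/2}$, and let $a$ be its least eigenvalue. Put $\bar\mu=(\mu+\mu')/2$ and $h=(\mu'-\mu)/2$. We construct two points that are feasible for $Z$.

The first is $(\bar\mu,(I+A)^2/4)$, which is feasible by the triangle inequality. We have $(I+A)^2/4\preceq(I+A^2)/2$, and every eigenvalue $b$ of $A$ has $(1+b)^2\ge4b$. The objective at this point is therefore at most

$$\frac{f+f'}2-\frac12\ln\frac{(1+a)^2}{4a}.$$

The second is $(\bar\mu,A+hh^\top)$. For $z\in Z$, we have $\langle\bar\mu,z\rangle\ge0$ and

$$\langle\bar\mu,z\rangle^2-\langle h,z\rangle^2=\langle\mu,z\rangle\langle\mu',z\rangle\ge\|z\|\,\|Az\|\ge z^\top Az,$$

so this point is feasible. Moreover, $A\preceq(I+A^2)/2$, and $\bar\mu^\top P\bar\mu+h^\top Ph$ is the average of $\mu^\top P\mu$ and $\mu'^\top P\mu'$. The objective at this point is therefore at most

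$$\frac{f+f'}2-\frac12\ln(1+h^\top A^{-1}h).$$

The new constraint gives $2\langle h,z_0\rangle\ge\|Az_0\|$. By Cauchy–Schwarz,

$$h^\top A^{-1}h\ge\frac{\|Az_0\|^2}{4z_0^\top Az_0}\ge\frac a4.$$

Both points have objective at least $f-1/400$. Use the first when $a\le1/2$ and the second otherwise. In either case $f'-f\ge\ln(9/8)-1/200\ge1/9$. ■

## Appendix C. Capacity with Linear Discriminants

**Theorem 4** *(a) Let $\mathcal K_B$ consist of the tuples of linear classifiers for which some $\Omega$ satisfies $\operatorname{tr}\Omega\le B$ and $\theta_m\theta_m^\top\preceq\Omega$ for all $m$. This set is convex and has capacity at most $32\sqrt B+64B/M$.*

*(b) Let $2k\le1/\gamma^2$, and let the input dimension be at least $\sqrt k/\gamma$. Any convex set containing all tuples of classifiers of norm at most $1/\gamma$ that lie in a common $k$-dimensional subspace has capacity at least $\sqrt k/(5\gamma)$.*

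**Proof** (a) Convexity follows from the Schur complement. Suppose $N\ge1$ points per task are shattered. Run the updates of Section 4 at the single level $r=N/16$. We first show that each task, with points $x_1,\dots,x_N$, can submit a certificate $g=\sum_i\lambda_ix_i$ with $\|\lambda\|_1=1$.

By Equation 4, at most $r/\ln2\le N/2$ eigenvalues of $P_r^{-1}$ exceed $2$. The vectors $\lambda$ that make $g$ orthogonal to the corresponding eigenvectors form a subspace of dimension at least $N/2$. Let $\Pi$ be its projection, and let $\lambda$ be a standard Gaussian vector in it. Then

$$\mathrm E\|g\|^2\le N,\qquad \mathrm E\|\lambda\|_1=\sqrt{2/\pi}\sum_i\sqrt{\Pi_{ii}}\ge N/\sqrt{2\pi}.$$

Some nonzero $\lambda$ in the subspace therefore has $\|g\|^2\le2\pi\|\lambda\|_1^2/N$. After normalization, $\langle g,P_r^{-1}g\rangle\le4\pi/N\le1/r$, as required.

Label each point by the sign of its coefficient. A member of $\mathcal K_B$ fitting these labels has $\langle\theta_m,g_m\rangle\ge1$ for all $m$. Equation 4 gives

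$$M\le\sum_m\langle g_m,\Omega g_m\rangle\le2B(M+r)/r^2.$$

Hence $r\le\max(2\sqrt B,4B/M)$.

(b) Let $n$ be the largest odd integer not exceeding $1/(\gamma\sqrt{2k})$. Give every task the same $kn$ orthonormal points, divided into $k$ blocks of size $n$. Let $y_{m,j}\in\{\pm1\}^n$ be the desired labels of task $m$ in block $j$. Draw $w_1,\dots,w_k$ uniformly from $\{\pm1\}^n$, and let block $j$ of $\theta_m$ be

$$\operatorname{sign}\langle w_j,y_{m,j}\rangle\,\frac{w_j}{\gamma\sqrt{kn}}.$$

For each draw, these classifiers have norm $1/\gamma$ and lie in a common $k$-dimensional subspace. Their expectation thus belongs to the convex set.

A sum of $n$ random signs has expected absolute value at least $\sqrt{n/2}$. By symmetry, the expected classifier has signed score at least $1/(\gamma n\sqrt{2k})\ge1$ at every point. Finally, $kn\ge\sqrt k/(3\sqrt2\,\gamma)$. ■

## Appendix D. Capacity with Nonlinear Discriminants

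**Theorem 5** *Let the input dimension be at least $1/\gamma$, and let $F$ be a discriminant of dimension $D$ as defined in Section 7.2. For every $M$, the capacity of any convex set containing its pooling model is at least the quantity in Equation 10.*

**Proof** Let $n$ be the largest odd integer not exceeding $1/\gamma$, and put $L=\ln(4nD)$. By choosing $c$ small, we may assume that $n/L^{18}$ exceeds any required constant.

Restrict both arguments of $F$ to $\{\pm1\}^n/\sqrt n$, and index them by $w,x\in\{\pm1\}^n$. Since $\langle w,x\rangle$ is odd, every pair has margin at least $\gamma$. Thus $F$ is a matrix of rank at most $D$ with

$$\operatorname{sign}\langle w,x\rangle\,F(w,x)\ge1.$$

Expectations and norms of functions refer to the uniform measure. The proof shows that many columns of $F$ are large and far from linearly dependent.

*Normalizing the columns.* Take the row weights $a(w)$ of Lemma 6, and define

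$$\beta(x)=\mathrm E_w|a(w)F(w,x)|,\qquad\Phi(w,x)=a(w)F(w,x)/\beta(x).$$

Here $\beta(x)\ge3/4$. The matrix $\Phi$ satisfies the hypotheses of Lemma 7. That lemma gives a number $1\le\Lambda\le CL^4$ with

$$\mathrm E\big[\,|\Phi|\ \big|\ \langle w,x\rangle=\zeta\,\big]\le\Lambda|\zeta|/\sqrt n\qquad\text{for odd }|\zeta|\le\sqrt n. \tag{11}$$

Put $\xi=1/(16\Lambda)$ and $V_x=\mathrm E_w[w\,\Phi(w,x)]\in\mathbb R^n$.

*Many columns are large.* Condition on $\langle w,x\rangle=1$. Each of $w$ and $x$ remains uniform. If $a(w)=1$ and $\beta(x)<4\xi\sqrt n$, then $|\Phi|>4\Lambda/\sqrt n$. By Equation 11, this event has probability at most $1/4$. Since $\Pr[a(w)<1]\le1/4$, at least half of all $x$ have $\beta(x)\ge4\xi\sqrt n$.

Equation 11 also shows that pairs with $|\langle w,x\rangle|\le2\xi\sqrt n$ contribute at most $1/8$ to $\mathrm E|\Phi|$. For at least three quarters of all $x$, they therefore contribute at most $1/2$ to $\mathrm E_w|\Phi|=1$. For such $x$,

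$$\langle V_x,x\rangle=\mathrm E_w\big[|\langle w,x\rangle|\,|\Phi|\big]\ge\xi\sqrt n.$$

Both conclusions hold on a set $X$ of measure at least $1/4$.

*First moments control norms.* Let $h$ be a nonzero linear combination of the columns of $\Phi$. By Lemma 6, the probability density $|h|/\|h\|_1$ is at most $4D$. For a unit vector $b$ and $s>0$, we have $\mathrm E_we^{s|\langle b,w\rangle|}\le2e^{s^2/2}$. Jensen's inequality under this density gives

$$\mathrm E_w\big[|\langle b,w\rangle|\,|h|\big]\le\|h\|_1\,\frac{\ln(8D)+s^2/2}{s}.$$

Choosing $s=\rho:=\sqrt{2\ln(8D)}$ yields

$$\|\mathrm E_w[w\,h(w)]\|_2\le\rho\|h\|_1. \tag{12}$$

In particular, $\|V_x\|\le\rho$.

*Selecting columns.* The matrix $\mathrm E_x[1_XV_xV_x^\top]$ has trace at most $\rho^2$. Let $\Pi$ project onto its eigenvectors with eigenvalue above $\omega=64\rho^4/(\xi^2n)$. Then $\operatorname{rank}\Pi\le\rho^2/\omega$. Since $\mathrm E\,xx^\top=I$,

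$$\mathrm E_x[1_X\langle\Pi V_x,x\rangle]\le\rho\sqrt{\operatorname{rank}\Pi}\le\xi\sqrt n/8.$$

On the other hand, $\mathrm E_x[1_X\langle V_x,x\rangle]\ge\xi\sqrt n/4$. Subtracting and applying Cauchy–Schwarz gives $\mathrm E_x[1_X\|(I-\Pi)V_x\|^2]\ge\xi^2/64$. Hence the matrix $W$ with columns $(I-\Pi)V_x$, for $x\in X$, satisfies

$$\|W\|_F^2\ge2^n\xi^2/64,\qquad\|W\|^2\le2^n\omega.$$

We use the restricted invertibility theorem in the form proved by Spielman and Srivastava (2012). Any matrix $W$ with $p$ columns has a submatrix of $\lfloor\|W\|_F^2/(4\|W\|^2)\rfloor$ linearly independent columns whose least singular value is at least $\|W\|_F/(2\sqrt p)$. It provides points $x_1,\dots,x_N\in X$ with

$$N=\Big\lfloor\frac{\xi^4n}{2^{14}\rho^4}\Big\rfloor,\qquad\Big\|\sum_i\lambda_iV_{x_i}\Big\|_2\ge\frac\xi{16}\|\lambda\|_2\quad\text{for all }\lambda.$$

This $N$ is at least the quantity in Equation 10.

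*Shattering the points.* Apply Equation 12 to $h=\sum_i\lambda_i\beta(x_i)\Phi(\cdot,x_i)$. Since $a\le1$,

$$\mathrm E_w\Big|\sum_i\lambda_iF(w,x_i)\Big|\ge\|h\|_1\ge\frac{\xi^2\sqrt n}{4\rho}\|\lambda\|_2\ge\frac{\xi^2\sqrt n}{4\rho\sqrt N}\|\lambda\|_1\ge2\|\lambda\|_1.$$

The left side is the support function of the compact convex set

$$\big\{(\mathrm E_w[\sigma(w)F(w,x_i)])_{i\le N}\ :\ |\sigma|\le1\big\}.$$

That set therefore contains $[-2,2]^N$. Given labels $y_{m,i}$, choose $|\sigma_m|\le1$ with $\mathrm E_w[\sigma_m(w)F(w,x_i)]=2y_{m,i}$ for all $i$.

Draw $w$ uniformly, and set $s(m)=1$ with probability $\frac12+\frac14(\sigma_m(w)-\sigma_m(-w))$. Since $F$ is odd in $w$, we obtain $\mathrm E[s(m)F(w,x_i)]=y_{m,i}$. This average of pooling models lies in the convex set and fits all the labels. ■

The following lemma is a form of the row reweighting theorem of Cohen et al. (2015). A proof is included for completeness.

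**Lemma 6** *Let $F$ be a matrix of rank at most $D$ with rows indexed by $\{\pm1\}^n$. There are weights $a(w)\in[0,1]$, equal to one on at least three quarters of the rows, such that every linear combination $h$ of the columns of $a(w)F(w,x)$ satisfies $\|h\|_\infty\le4D\|h\|_1$.*

**Proof** Choose $\phi_w\in\mathbb R^D$ so that every column of $F$ has the form $w\mapsto\langle\phi_w,b\rangle$. Put $u=4D/2^n$. For $\epsilon>0$, let $A=\epsilon I+\sum_wa(w)^2\phi_w\phi_w^\top$, and minimize

$$\ln\det A-u\sum_w\ln a(w)^2$$

over weights in $(0,1]$. A minimizer exists because the objective diverges when any weight tends to zero.

The derivative with respect to $\ln a(w)^2$ is $l_w-u$, where $l_w=a(w)^2\phi_w^\top A^{-1}\phi_w$. At the minimizer, $l_w\le u$ for all $w$, with equality when $a(w)<1$. Since $\sum_wl_w\le D$, at most a quarter of the weights are below one.

For $h(w)=a(w)\langle\phi_w,b\rangle$, Cauchy–Schwarz gives

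$$h(w)^2\le u\,b^\top Ab=u\epsilon\|b\|^2+4D\|h\|_2^2.$$

Let $\epsilon\to0$ along a subsequence on which the weights converge. In the limit, $\|h\|_\infty^2\le4D\|h\|_2^2\le4D\|h\|_\infty\|h\|_1$. ■

**Lemma 7** *Let $n$ be odd, let $L=\ln(4nD)$, and let $n/L^4$ exceed a sufficiently large constant. Suppose that $\Phi$ has rank at most $D$ and that, for all $w,x\in\{\pm1\}^n$,*

$$|\Phi(w,x)|\le4D,\qquad\mathrm E_w|\Phi(w,x)|=1,\qquad\langle w,x\rangle\Phi(w,x)\ge0.$$

*Then Equation 11 holds with $\Lambda=CL^4$.*

**Proof** The proof uses the classical symmetrization of the polynomial method. Let $p(\zeta)=\mathrm E[\Phi\mid\langle w,x\rangle=\zeta]$. By the sign condition, $|p(\zeta)|$ is the left side of Equation 11, and $\mathrm E|p|=1$.

As an operator on $L^2$ of the cube, $\Phi$ has squared Hilbert–Schmidt norm $\mathrm E\Phi^2\le4D$. Its trace norm is therefore at most $2D$. Let $\chi_J$ be the parity on $J\subseteq\{1,\dots,n\}$, and let $\circ$ denote the coordinatewise product. The Fourier coefficients of $z\mapsto\mathrm E_x\Phi(x\circ z,x)$ are the diagonal entries $\langle\chi_J,\Phi\chi_J\rangle$. Their absolute values sum to at most $2D$.

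Averaging over permutations of $z$ gives

$$p=\sum_{j=0}^nb_j\kappa_j,\qquad\sum_j|b_j|\le2D,\qquad\kappa_j\Big(\sum_iz_i\Big)=\binom nj^{-1}\sum_{|J|=j}\chi_J(z).$$

Each $\kappa_j$ is a polynomial of degree $j$ with $\mathrm E\kappa_j^2=1/\binom nj$. Also $\kappa_{n-j}(\zeta)=(-1)^{(n-\zeta)/2}\kappa_j(\zeta)$.

Every odd $\zeta$ with $|\zeta|\le\sqrt n$ has probability at least $c/\sqrt n$. For $\tau<j<n-\tau$ we have $\binom nj\ge2^\tau$. At such $\zeta$, these values of $j$ therefore contribute at most $CDn^{1/4}2^{-\tau/2}$ to $p$. This is at most $1/n$ for a suitable integer $\tau\le CL$.

Fix one of the two odd residue classes modulo $4$. The sign $(-1)^{(n-\zeta)/2}$ is constant on it. So there is a polynomial $q$ of degree at most $\tau$ with $|p-q|\le1/n$ at all points of the class in $[-\sqrt n,\sqrt n]$.

Let $Q$ be the maximum of $|q|$ on this interval. Markov's inequality for polynomials gives $|q'|\le\tau^2Q/\sqrt n$ there. Hence $|q|\ge Q/2$ on a subinterval of length $\sqrt n/(2\tau^2)$. That subinterval contains at least $\sqrt n/(16\tau^2)$ points of the class. It follows that

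$$1=\mathrm E|p|\ge\frac c{\tau^2}\Big(\frac Q2-\frac1n\Big).$$

Thus $Q\le C\tau^2$ and $|q'|\le C\tau^4/\sqrt n$.

The class has a positive point and a negative point in $[-3,3]$. The function $p$ is nonnegative at the first and nonpositive at the second. Therefore $|q|\le1/n$ somewhere in $[-3,3]$. For every $\zeta$ in the class with $|\zeta|\le\sqrt n$,

$$|p(\zeta)|\le\frac2n+\frac{C\tau^4(|\zeta|+3)}{\sqrt n}\le\frac{C'L^4|\zeta|}{\sqrt n}.$$

■

## Appendix E. Relation to Learning with Adversarial Noise

**Proposition 8** *Suppose a learner, given $M$ tasks with $T$ examples each, has expected average error at most $\varepsilon$ on every group of at least $M/2$ tasks that share one classifier of margin $\gamma$. Let $\mathcal P$ be any distribution on which some unit vector has margin at least $\gamma$ with probability at least $1-\nu$. Then $2MT$ examples from $\mathcal P$ and one run of the learner yield a classifier with expected error at most $2\varepsilon+12T\nu$ on $\mathcal P$.*

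**Proof** Divide the examples into $M$ batches of size $2T$, and let task $m$ be uniform on batch $m$. Give the learner $T$ draws with replacement from each batch.

Let $G$ consist of the batches that contain no margin violation. The expected fraction of batches outside $G$ is at most $2T\nu$, so $\Pr[|G|<M/2]\le4T\nu$. The expected average error over all tasks is therefore at most $\varepsilon+6T\nu$.

At least half of each batch is never drawn. Those examples are distributed as $\mathcal P$ and are independent of the learner's output. The classifier of a uniformly chosen task thus has expected error at most $2(\varepsilon+6T\nu)$ on $\mathcal P$. ■
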